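\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Differential Privacy for Untrusted Samplers\\ via a Random Walk on the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential mechanism is often implemented with a heuristic sampler. Its privacy then rests on that sampler being extremely accurate on every dataset. We remove this dependence. We give a polynomial-time wrapper that is $(\zeta,\delta)$-differentially private around an arbitrary, even malicious, black-box sampler. Suppose that on random subsamples of the dataset at hand, the sampler has inverse-polynomial Wasserstein error on the target and its Gaussian tilts. Then the wrapper's output is close to a slightly smoothed draw from the exponential mechanism on such a subsample. The subsample holds a $\zeta/\mathrm{polylog}(n/\delta)$ fraction of the $n$ records, whatever the dimension, and the running time is polynomial in $\log(1/\delta)$.

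The same wrapper handles annealed Markov chains with data-dependent proposals and initialization, optimization oracles whose answers cannot be verified, and every algorithm with computable output probabilities. In the last setting, its subsampling rate is optimal up to logarithmic factors. The method is a reversible random walk that changes the subsample while holding the output fixed.
\end{abstract}

\section{Introduction}

The exponential mechanism \cite{MT07} draws an output with density proportional to $\exp(-f)$, where the score $f$ depends only slightly on any one record. Its privacy proof takes two lines and puts no restriction on the shape of $f$. But the proof concerns an exact sample, and in high dimension one rarely has an exact sample.

Ganesh and Talwar \cite{GT20} identify two resulting difficulties. First, the samplers used in practice often have no convergence guarantee, and a chain that has not converged can leak. Second, the usual guarantees are too weak. Deducing $(\zeta,\delta)$-privacy from a bound in total variation requires error of order $\delta$, which for many samplers means time polynomial in $1/\delta$. A Wasserstein bound by itself gives no privacy. Their solution is to prove R\'enyi divergence bounds for discretized Langevin dynamics when $f$ is smooth and strongly convex.

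Much has since been done in that direction (see Section~\ref{sec:related}). The approach requires a theorem about one sampler that holds on \emph{every} dataset, including those that will never occur. For non-convex scores such a theorem is usually unavailable and often false. Implementations therefore fall back on convergence diagnostics, as in private PCA \cite{CSS13} and private redistricting \cite{MHJD26}. Seeman, Reimherr and Slavkovi\'c \cite{SRS21} ask how good behavior in practice can be turned into a guarantee.

We show that the sampler can be taken out of the privacy proof. It may be any program: unadjusted Langevin dynamics, Hamiltonian Monte Carlo started at a non-private optimum, or code written to leak the data. Our wrapper is private in every case. The quality of the sampler affects only accuracy, and only its behavior on subsamples of the actual dataset matters. The accuracy required is inverse polynomial in $n$ and $\log(1/\delta)$, and it is measured in Wasserstein distance. This addresses both difficulties.

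\subsection{On What the Wrapper Has to Trust}

We assume that the black box is stateless: its answer is a function of the arguments of the current call and a fresh random seed. Only the final output of the wrapper is observed. These are the usual conventions for running untrusted code on private data \cite{LRSS25}. We work in exact real arithmetic.

Drawing samples from the target alone is not enough, since a sampler can hide the data in an output that looks correct (Theorem~\ref{thm:lower}). We therefore also call the sampler on the target multiplied by a Gaussian factor. This adds a convex quadratic to $f$, so the same code can usually be run unchanged. On $\{-1,1\}^d$ it adds an external field. The answers to these calls are not trusted either.

\subsection{Other Related Work}\label{sec:related}

High-accuracy samplers for structured targets, and their use in privacy, are studied in \cite{GLL22,MV22,AC23,CCRZ26}. Perfect simulation gives privacy for uniformly ergodic chains \cite{SRS21}. Without a convergence assumption, one can pay for every step of a chain \cite{HJDH19}, or analyze a particular Langevin scheme on a class of non-convex potentials \cite{BJRD25}. All of these results depend on how the sampler works.

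The closest goal to ours is the \emph{robust} privacy of Neel, Roth and Wu \cite{NRW19}, which must survive the failure of a heuristic optimization oracle. Their general reduction also uses subsampling. It requires a certifiable oracle, meaning one that is correct whenever it does not declare failure, and its running time is polynomial in $1/\delta$. Theorem~\ref{thm:opt} removes both requirements for their perturbed-minimum mechanism.

Sample-and-aggregate \cite{NRS07} and the recent wrappers of \cite{LRSS25,SS25} also run untrusted code on subsets of the data. They aggregate the values returned, which is useful when those values agree or cluster. Draws from a high-dimensional or multimodal distribution need not do either. Bun et al.\ \cite{BGH23} force agreement by correlated sampling. This roughly squares the sample size and is not efficient in general.

Several ingredients of our method are known. Bindschaedler, Shokri and Gunter \cite{BSG17} release a synthetic record only if many other seed records could have generated it. Our seeds are whole subsamples, and an unrelated subsample is typically exponentially less likely to generate the same output. We search for other seeds by a Metropolis walk on the data conditioned on the output. Ju, Awan, Gong and Rao \cite{JAGR22} use such a walk for inference from privatized data, and observe that privacy bounds its acceptance probability from below. We also use pseudo-marginal moves \cite{AR09}, annealing run backwards \cite{Neal01,GGA15}, sampling by stochastic localization \cite{Eldan13,EM22,EMS22}, and random stopping \cite{LT19}. To our knowledge, the release test built on this walk and its privacy analysis are new.

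\subsection{Results and Techniques}

Fix a privacy level $\zeta\in(0,1]$, probabilities $\delta,\gamma\in(0,1/4]$, and a public size bound $n\ge1$. Throughout,
\begin{equation}\label{eq:params}
k=\Big\lceil\ln\frac1{\gamma\delta}\Big\rceil,\qquad
r=350\ln\frac{nk^2}{\gamma},\qquad
p=\frac{\zeta}{5rk^2},\qquad
h=\frac{\gamma^2}{200\,nk^2}.
\end{equation}
Here $p$ is the subsampling rate and $h$ is the error that we tolerate in the heuristic. We write $S\sim_p D$ if $S$ contains each record of $D$ independently with probability $p$.

Let $\mu$ be a probability measure on $\R^d$ with finite second moment, and let $\ell(x,i)\in[0,1]$ be any measurable loss of the output $x$ on the record $i$. The exponential mechanism on $S$ and its Gaussian tilts are
\[
f_S(x)=\sum_{i\in S}\ell(x,i),\qquad
\pi_S(\dd x)\propto e^{-f_S(x)}\mu(\dd x),\qquad
\pi_{S,t,y}(\dd x)\propto e^{\langle y,x\rangle-t\|x\|^2/2}\,\pi_S(\dd x).
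\]
A \emph{black-box sampler} is any randomized map $(S,t,y)\mapsto\cB(S,t,y)\in\R^d$. Given a resolution $\sigma>0$, we say that $\cB$ has \emph{error at most $\eps$ on $S$} if
\[
\E_Y\, W_2^2\big(\cB(S,t,Y),\,\pi_{S,t,Y}\big)\le\eps^2\qquad\text{for all }t\in[0,\sigma^{-2}].
\]
Here $Y=tX+\sqrt t\,G$ with independent $X\sim\pi_S$ and $G\sim N(0,I_d)$, and $W_2$ is the Wasserstein distance between the two laws for a fixed $Y$.

\begin{theorem}\label{thm:main}
For all $\sigma,V>0$ there is an algorithm with oracle access to $\cB$ that has the following properties.
\begin{enumerate}
\item For every $\cB$, it is $(\zeta,\delta)$-differentially private.
\item On every dataset with at most $n$ records, its expected number of calls to $\cB$ is
\[
O\Big(\frac n\gamma\Big(1+\frac{Vnk^2}{\sigma^2\gamma^2}\Big)^2\Big).
\]
\item Let $|D|\le n$. Suppose that with probability at least $1-h/4$ over $S\sim_pD$, we have $\operatorname{tr}\operatorname{Cov}(\pi_S)\le V$ and $\cB$ has error at most $\sigma\sqrt h/2$ on $S$. Then the output on $D$ is within total variation distance $3\gamma$ of $X+\sigma G$, where $S\sim_pD$ and $X\sim\pi_S$.
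\end{enumerate}
\end{theorem}

The required error is $\Theta(\sigma\gamma/(k\sqrt n))$, so $\delta$ may be exponentially smaller than the error of the sampler. The rate $p$ does not depend on $d$, $V$ or $\sigma$. On $\{-1,1\}^d$, rounding removes the smoothing except with probability $de^{-1/(2\sigma^2)}$. For i.i.d.\ data, $S$ is itself an i.i.d.\ sample, so the statistical guarantees of $\pi_S$ carry over with $1/p$ times as many records. Fact~\ref{fact:utility} gives a utility bound for arbitrary data.

As an example, let $\cB$ be unadjusted Langevin dynamics. If $\pi_S$ is smooth and strongly log-concave, then so are its tilts, and the classical Wasserstein bounds \cite{DM19} give the hypothesis of part 3 in polynomial time. This is needed only for most subsamples of the given dataset. Privacy continues to hold on datasets where convexity fails, and convexity is never tested.

Theorem~\ref{thm:main} is one case of a general statement, Theorem~\ref{thm:general}. Figure~\ref{fig:results} lists its consequences.

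\begin{figure}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Heuristic & Needed for accuracy only & Result\\
\hline
Any sampler, also run on tilts & small Wasserstein error & Theorem~\ref{thm:main}\\
Any algorithm with computable density & $(1,\gamma/n)$-privacy on average & Corollary~\ref{cor:density}\\
Annealing with any reversible kernels & small variance of the weight & Corollary~\ref{cor:ais}\\
Any optimization oracle & small probability of a wrong answer & Theorem~\ref{thm:opt}\\
\hline
\end{tabular}
\caption{In every row the wrapper is $(\zeta,\delta)$-differentially private on all datasets, and it subsamples at rate $p=\zeta/\mathrm{polylog}(n/(\gamma\delta))$.}
\label{fig:results}
\end{figure}

The wrapper runs the heuristic on $S\sim_pD$ to get a candidate $x$, and then decides whether to release it. A natural test is to check, for each $i\in S$, that the heuristic could also have produced $x$ from $S-i$. This does not prove privacy. We need to know that the \emph{wrapper} would have released $x$ without $i$, so the test must also pass at $S-i$. That requires checks at $S-i-j$, and so on. Unrolling the recursion to depth $\log(1/\delta)$ takes about $|S|^{\log(1/\delta)}$ calls.

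We replace the recursion by a random walk that inserts and deletes records while keeping $x$ fixed. A round of the walk \emph{clears} if each record present at its start is deleted at some point. We run about $k$ independent branches of about $k$ rounds each, and release $x$ if every round clears. The release probability is $e^{-kv}$, where $v$ is the probability that one branch fails.

A record outside $S$ is seldom touched by a branch, so it has little effect on $v$. For a record $i$ inside $S$, we use the fact that $v$ is a martingale along the walk, up to an error of $1/k$ per round. By convexity, the release probability before a round is at most $e$ times its expectation afterwards. Time reversal shows that rounds which delete $i$ account for at most a $pr$ fraction of the mass arriving at any state. Hence subsamples containing $i$ contribute only a small fraction of the probability of releasing any given set of outputs. The walk never has to mix.

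Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:walk} and~\ref{sec:privacy} prove the general theorem. Sections~\ref{sec:weights} and~\ref{sec:blackbox} apply it to samplers and prove Theorem~\ref{thm:main}. Section~\ref{sec:opt} treats optimizers, Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:discussion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Datasets and the Exponential Mechanism}

A dataset is a finite set of records. Records carry identifiers, so their values may repeat. Two datasets are \emph{adjacent} if one is obtained from the other by deleting a record. An algorithm $\mathcal M$ is $(\zeta,\delta)$-differentially private if
\[
\Pr[\mathcal M(D)\in A]\le e^\zeta\Pr[\mathcal M(D')\in A]+\delta
\]
for all adjacent $D,D'$ and all measurable $A$. Our algorithms may output a failure symbol $\bot$. All spaces are standard Borel.

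The choices in \eqref{eq:params} give $k\ge3$, $r\ge1$ and $p\le1/2$. Hence, for $|D|\le n$, $S\sim_pD$ and any function $\phi\ge0$,
\begin{equation}\label{eq:shift}
\E\sum_{i\in S}\phi(S-i)=\frac p{1-p}\,\E\big[(|D|-|S|)\,\phi(S)\big]\le n\,\E\phi(S).
\end{equation}

Let $Z_S=\int e^{-f_S}\dd\mu$. Since $0\le\ell\le1$, we have $f_S\ge f_{S-i}$ and $Z_{S-i}\le eZ_S$, and therefore $\pi_S\le e\,\pi_{S-i}$. The following is a standard PAC-Bayes calculation \cite{Catoni07}.

\begin{fact}\label{fact:utility}
If $S\sim_pD$ and $X\sim\pi_S$, then for every distribution $\lambda$,
\[
\E f_D(X)\le\frac e{e-1}\Big(\E_\lambda f_D+\frac{\KL(\lambda\|\mu)}p\Big).
\]
\end{fact}
\begin{proof}
Put $c=(1-1/e)p$, so that $\E_Se^{-f_S(x)}\le e^{-cf_D(x)}$ for each $x$. Jensen's inequality gives $c\,\E_{\pi_S}f_D\le\ln\int e^{cf_D-f_S}\dd\mu-\ln Z_S$. The first term has nonpositive expectation over $S$. The second satisfies $-\ln Z_S\le\E_\lambda f_S+\KL(\lambda\|\mu)$.
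\end{proof}

The corresponding bound for the exact $\zeta$-private exponential mechanism on all of $D$ is $\E_\lambda f_D+\KL(\lambda\|\mu)/\zeta$.

We use the squared Hellinger distance $H(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$. It is at most $\min\{2,\KL(P\|Q)\}$, and the total variation distance is at most $\sqrt{H(P,Q)}$.

\subsection{Heuristics and Replay}

A \emph{heuristic} assigns to each dataset $S$ a distribution $\rho_S$ over \emph{executions} $\omega$. An execution consists of an output $x(\omega)\in\Omega$ and any auxiliary information that we choose to keep.

\begin{definition}[Replay]\label{def:replay}
A \emph{replay rule} is a randomized procedure that takes adjacent datasets $S,S'$ and an execution $\omega$. It either fails or returns an execution $\omega'$ with $x(\omega')=x(\omega)$. Its sub-probability kernel $K_{S,S'}$ must satisfy
\begin{equation}\label{eq:balance}
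\rho_S(\dd\omega)\,K_{S,S'}(\omega,\dd\omega')=\rho_{S'}(\dd\omega')\,K_{S',S}(\omega',\dd\omega).
\end{equation}
A record $i\in S$ is \emph{stuck} at $(S,\omega)$ if replay from $S$ to $S-i$ succeeds with probability less than $1/87$. We write $\st(D)$ for the expected number of stuck records when $S\sim_pD$ and $\omega\sim\rho_S$.
\end{definition}

Condition \eqref{eq:balance} says nothing about the quality of the heuristic. The rule that always fails satisfies it. In each application the wrapper enforces it with its own Metropolis filter.

\section{A Random Walk on Subsamples}\label{sec:walk}

Fix a heuristic, a replay rule and a dataset $D$. A \emph{state} is a pair $s=(S,\omega)$ with $S\subseteq D$. Subsampling and then running the heuristic produces a state with law
\[
m_D(S,\dd\omega)=p^{|S|}(1-p)^{|D|-|S|}\rho_S(\dd\omega).
\]
Give each record $j\in D$ two independent Poisson clocks: an insertion clock of rate $p$ and a deletion clock of rate $1-p$. When the insertion clock of some $j\notin S$ rings, call replay from $S$ to $S+j$. When the deletion clock of some $j\in S$ rings, call replay from $S$ to $S-j$. If replay succeeds, move to the new dataset and execution. In all other cases, stay.

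A \emph{round} runs this process for time $r$ with fresh clocks. It \emph{clears} if every record of its initial subsample is deleted at least once. Writing $(s_t)_{0\le t\le r}$ for the path, define
\[
Q\phi(s)=\E\big[\phi(s_r)\,\one\{\text{the round clears}\}\mid s_0=s\big].
\]

\begin{lemma}\label{lem:reversible}
The output is constant along the walk. If $s_0\sim m_D$, then the walk is stationary and has the same law as its time reversal.
\end{lemma}
\begin{proof}
Replay preserves the output. The walk is a jump process with bounded rates, so it suffices to check detailed balance. For $j\notin S$, the flow from $(S,\dd\omega)$ to $(S+j,\dd\omega')$ is
\[
p^{|S|+1}(1-p)^{|D|-|S|}\rho_S(\dd\omega)K_{S,S+j}(\omega,\dd\omega').
\]
The reverse flow has the same prefactor, and \eqref{eq:balance} equates the remaining factors.
\end{proof}

The next lemma bounds the mass that clearing rounds carry out of the states containing a given record.

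\begin{lemma}\label{lem:flux}
For every $i\in D$ and every measurable $\phi\ge0$,
\[
\int_{\{i\in S\}}Q\phi\,\dd m_D\le pr\int\phi\,\dd m_D.
\]
\end{lemma}
\begin{proof}
Let $s_0\sim m_D$. A round that starts with $i\in S$ and clears contains a deletion of $i$. Time reversal exchanges deletions with insertions, and $s_r$ with $s_0$. So the left side is at most
\[
\E\big[\phi(s_r)\,\one\{i\text{ is deleted at some time}\}\big]
=\E\big[\phi(s_0)\,\one\{i\text{ is inserted at some time}\}\big].
\]
An insertion requires the insertion clock of $i$ to ring. That event has probability at most $pr$ and is independent of $s_0$.
\end{proof}

For accuracy, we need rounds to clear when few records are stuck.

\begin{lemma}\label{lem:clear}
If $|D|\le n$, a round started from $m_D$ fails to clear with probability at most $2\,\st(D)+\gamma/k^2$.
\end{lemma}
\begin{proof}
Let $b_i$ be the $m_D$-probability that $i$ is present and stuck, so that $\sum_ib_i=\st(D)$. By stationarity and Markov's inequality, $i$ is present and stuck for total time more than $r/2$ with probability at most $2b_i$.

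Whenever $i$ is present and not stuck, it is deleted at rate at least $(1-p)/87\ge1/174$. Suppose that $i$ is present throughout the round and is stuck for time at most $r/2$. Then its integrated deletion rate reaches $r/348$ before its first deletion. This has probability at most $e^{-r/348}\le\gamma/(nk^2)$. Sum both bounds over $i\in D$.
\end{proof}

\section{Privacy for Every Heuristic}\label{sec:privacy}

The wrapper has three layers.
\begin{itemize}
\item A \emph{branch} from a state repeats the following. With probability $1/k$, stop and pass. Otherwise run one round from the current state, and if it does not clear, stop and fail.
\item An \emph{attempt} draws $s=(S,\omega)\sim m_D$ and runs a $\mathrm{Poisson}(k)$ number of independent branches from $s$. It releases $x(\omega)$ if none of them fails.
\item The \emph{wrapper} repeats the following. With probability $\gamma/(1+\gamma)$, halt with output $\bot$. Otherwise make a fresh attempt, and if it releases a value, halt with that value.
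\end{itemize}

\begin{theorem}\label{thm:general}
For every heuristic and every replay rule, the wrapper is $(\zeta,\delta)$-differentially private. On a dataset $D$, its expected total number of runs and replays is at most $(1+\zeta|D|)/\gamma$. If $|D|\le n$, its output is within total variation distance
\[
2\gamma+2k^2\,\st(D)
\]
of the output of the heuristic on $S\sim_pD$.
\end{theorem}

Let $v_D(s)$ be the probability that a branch from $s$ fails. The number of failing branches is Poisson with mean $kv_D(s)$. An attempt that draws $s$ therefore releases its output with probability
\[
a_D(s)=e^{-kv_D(s)}.
\]
Put $\zeta_0=k^2pr=\zeta/5$. We may toss the stopping coins of a branch in advance. They determine a \emph{planned} number of rounds, whose mean is $k-1$.

We first consider a record that is outside the subsample.

\begin{lemma}\label{lem:outside}
Let $i\in D$ and $s=(S,\omega)$ with $i\notin S$. Then $e^{-\zeta_0}a_{D-i}(s)\le a_D(s)\le e^{\zeta_0}a_{D-i}(s)$.
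\end{lemma}
\begin{proof}
Run branches on $D$ and on $D-i$ with the same stopping coins, the same clocks for the records other than $i$, and the same replay randomness. Replay depends only on the two subsamples and the execution. The branches therefore agree unless the insertion clock of $i$ rings in a planned round. This has probability at most $(k-1)pr$. Hence $k|v_D(s)-v_{D-i}(s)|\le\zeta_0$.
\end{proof}

For a record inside the subsample, we compare the release probabilities before and after one round.

\begin{lemma}\label{lem:jensen}
At every state, $a_D\le e\,Qa_D+e^{1-k}$.
\end{lemma}
\begin{proof}
Run one round from $s$. Let $\tilde v=v_D(s_r)$ if it clears, and $\tilde v=1$ otherwise. The stopping rule is memoryless, so
\[
v_D(s)=(1-1/k)\,\E\tilde v\ge\E\tilde v-1/k.
\]
By Jensen's inequality,
\[
a_D(s)\le e\cdot e^{-k\E\tilde v}\le e\,\E e^{-k\tilde v}\le e\big(Qa_D(s)+e^{-k}\big).\qedhere
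\]
\end{proof}

For $A\subseteq\Omega$, let $M_D(A)=\int\one\{x(\omega)\in A\}\,a_D\,\dd m_D$ be the probability that an attempt releases a value in $A$.

\begin{lemma}\label{lem:attempt}
For adjacent $D,D'$ and every measurable $A\subseteq\Omega$,
\[
M_D(A)\le e^{2\zeta_0}M_{D'}(A)+\zeta_0e^{-k}.
\]
\end{lemma}
\begin{proof}
Fix $i\in D$. We compare $D$ and $D-i$ in both directions. Put $\phi=\one\{x(\omega)\in A\}\,a_D$, and write $M_D(A)=I_0+I_1$, where $I_0$ and $I_1$ are the integrals of $\phi$ over $\{i\notin S\}$ and $\{i\in S\}$.

On $\{i\notin S\}$ we have $m_D=(1-p)m_{D-i}$. Lemma~\ref{lem:outside} gives
\begin{equation}\label{eq:I0}
(1-p)e^{-\zeta_0}M_{D-i}(A)\le I_0\le e^{\zeta_0}M_{D-i}(A).
\end{equation}
Since $p\le\zeta_0/9$ and $\zeta_0\le1/5$, the left inequality implies $M_{D-i}(A)\le e^{2\zeta_0}M_D(A)$.

The output is constant along the walk, so $\one\{x(\omega)\in A\}\,Qa_D=Q\phi$. Lemmas~\ref{lem:jensen} and~\ref{lem:flux} now give
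\[
I_1\le e\int_{\{i\in S\}}Q\phi\,\dd m_D+pe^{1-k}\le e\,pr\,M_D(A)+pe^{1-k}.
\]
As $k\ge3$ and $r\ge1$, both $e\,pr$ and $ep$ are at most $\zeta_0/3$. Combining this with \eqref{eq:I0},
\[
(1-\zeta_0/3)\,M_D(A)\le e^{\zeta_0}M_{D-i}(A)+\tfrac13\zeta_0e^{-k}.
\]
The claim follows from $(1-\zeta_0/3)^{-1}\le e^{\zeta_0}\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Extend $M_D$ to a measure $\widetilde M_D$ on $\Omega\cup\{\bot\}$ by giving $\bot$ mass $\gamma$. Let $N_D=\gamma+M_D(\Omega)$ be its total mass. Summing a geometric series shows that the output law is $\widetilde M_D/N_D$, and that the expected number of attempts is $1/N_D$.

\textbf{Privacy.} The inequality of Lemma~\ref{lem:attempt} holds for $\widetilde M$ as well. Apply it to the whole space with $D,D'$ exchanged, and use $e^{-k}\le\gamma\le N_D$. This gives
\[
N_{D'}\le(e^{2\zeta_0}+\zeta_0)N_D\le e^{3\zeta_0}N_D.
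\]
Therefore, for every measurable $A\subseteq\Omega\cup\{\bot\}$,
\[
\frac{\widetilde M_D(A)}{N_D}\le e^{5\zeta_0}\frac{\widetilde M_{D'}(A)}{N_{D'}}+\frac{e^{-k}}\gamma
\le e^{\zeta}\frac{\widetilde M_{D'}(A)}{N_{D'}}+\delta.
\]

\textbf{Cost.} For the analysis, let each branch complete its planned rounds even after it fails. An attempt then has $k(k-1)$ rounds in expectation. Conditionally on the number of branches and their planned lengths, every round starts from $m_D$. Each round thus makes $2p(1-p)r|D|$ replay calls in expectation. So an attempt uses one run and at most $2\zeta_0|D|\le\zeta|D|$ replays in expectation. Whether an attempt is made is independent of its cost, and $1/N_D\le1/\gamma$.

\textbf{Accuracy.} By Lemma~\ref{lem:clear} and a union bound over the planned rounds,
\[
M_D(\Omega)\ge1-\gamma-2k^2\,\st(D).
\]
The measure $M_D/(1+\gamma)$ lies below both the output law of the wrapper and the output law of the subsampled heuristic. Their distance is therefore at most $1-M_D(\Omega)/(1+\gamma)\le2\gamma+2k^2\,\st(D)$.
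\end{proof}

If $|D|\le n$ and $k^2\,\st(D)\le1/4$, then $N_D\ge1/2$. In that case the wrapper needs only $O(1+\zeta|D|)$ runs and replays in expectation, whatever $\delta$ is.

\section{Samplers with Computable Weights}\label{sec:weights}

\subsection{Exact Densities}

Let $\rho_S$ be the output law of any randomized algorithm, and let an execution be just the output. Let $q_S$ and $q_{S'}$ be densities with respect to a common measure. Replay keeps $x$ and succeeds with probability $\min\{1,q_{S'}(x)/q_S(x)\}$. Both sides of \eqref{eq:balance} have density $\min\{q_S,q_{S'}\}$ on the diagonal. This rule always exists, since one can use densities with respect to $\rho_S+\rho_{S'}$. It is efficient whenever the ratio can be computed, as for an autoregressive model or a normalizing flow trained deterministically on $S$.

\begin{corollary}\label{cor:density}
Put $\delta_{S,i}=\sup_A\{\rho_S(A)-e\,\rho_{S-i}(A)\}$. The wrapper is $(\zeta,\delta)$-differentially private. For $|D|\le n$, its output is within total variation distance
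\[
2\gamma+4k^2\,\E_{S\sim_pD}\sum_{i\in S}\delta_{S,i}
\]
of the output of the algorithm on $S\sim_pD$. If the algorithm is $(1,\gamma/n)$-differentially private, this is at most $3\gamma$.
\end{corollary}
\begin{proof}
Let $A$ be the set of outputs at which $i$ is stuck. Then $\rho_{S-i}(A)\le\rho_S(A)/87$, so $\rho_S(A)\le\frac e{87}\rho_S(A)+\delta_{S,i}$, and hence $\rho_S(A)\le2\delta_{S,i}$. Apply Theorem~\ref{thm:general}. The last claim uses $\E|S|\le pn$ and $4k^2p\le1$.
\end{proof}

For i.i.d.\ data, the additive privacy parameter can thus be lowered from about $1/n$ to any $\delta$, at the price of a polylogarithmic factor in sample size. Privacy on average over the data can be turned into worst-case privacy at the same price. By comparison, the amplification of $\delta$ in \cite{BGH23} roughly squares the sample size.

\subsection{Estimated Densities}

The output density of a Markov chain is rarely computable, but a random estimate is enough. Call a heuristic \emph{weighted} if its executions are pairs $(x,\xi)$ with law
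\begin{equation}\label{eq:weighted}
\rho_S(\dd x,\dd\xi)=w_S(x,\xi)\,\nu(\dd x)\,B_S(x,\dd\xi).
\end{equation}
Here $\nu$ is a fixed measure, $B_S$ is a probability kernel that we can sample, and $w_S$ is a weight that we can compute. Replay draws $\xi'\sim B_{S'}(x,\cdot)$ and returns $(x,\xi')$ with probability
\[
\min\{1,\ w_{S'}(x,\xi')/w_S(x,\xi)\}.
\]
Both sides of \eqref{eq:balance} equal $\min\{w_S(x,\xi),w_{S'}(x,\xi')\}\,\nu(\dd x)B_S(x,\dd\xi)B_{S'}(x,\dd\xi')$.

\begin{lemma}\label{lem:weighted}
Let $q_S$ be probability densities with respect to $\nu$ that satisfy $q_S\le e\,q_{S-i}$. Put $\rho_S^*(\dd x,\dd\xi)=q_S(x)\nu(\dd x)B_S(x,\dd\xi)$ and $H_S=H(\rho_S^*,\rho_S)$. If $|D|\le n$ and $\E_{S\sim_pD}H_S\le h$, then the output of the wrapper is within total variation distance $3\gamma$ of the mixture $\E_{S\sim_pD}[q_S\nu]$.
\end{lemma}
\begin{proof}
We have $H_S=\iint(\sqrt{w_S}-\sqrt{q_S})^2\,\dd B_S\,\dd\nu$. The integrand is at least $w_S/4$ where $w_S>4q_S$, and at least $q_S/4$ where $w_S<q_S/4$. Thus
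\[
\rho_S(w_S>4q_S)\le4H_S,\qquad\rho^*_S(w_S<q_S/4)\le4H_S.
\]
Fix $i\in S$ and let $S'=S-i$. Let $F$ be the set of $x$ for which $w_{S'}(x,\xi')<q_{S'}(x)/4$ with probability more than $1/2$ over $\xi'\sim B_{S'}(x,\cdot)$. Markov's inequality gives $\int_Fq_{S'}\,\dd\nu\le8H_{S'}$. It follows that
\[
\rho_S(x\in F,\ w_S\le4q_S)\le4\int_Fq_S\,\dd\nu\le32e\,H_{S'}.
\]
If $x\notin F$ and $w_S\le4q_S$, then with probability at least $1/2$ replay draws a weight
\[
w_{S'}\ge q_{S'}/4\ge q_S/(4e)\ge w_S/(16e).
\]
It therefore succeeds with probability at least $1/(32e)>1/87$. So $i$ is stuck with probability at most $4H_S+87H_{S-i}$, and \eqref{eq:shift} gives $\st(D)\le91nh$.

The output of the subsampled heuristic is within $\E\sqrt{H_S}\le\sqrt h$ of the mixture. By Theorem~\ref{thm:general}, the total distance is at most $2\gamma+182nk^2h+\sqrt h\le3\gamma$.
\end{proof}

Annealed importance sampling \cite{Neal01} is an example. Let $g_0,\dots,g_L$ be positive functions, where $g_0$ is a probability density with respect to $\mu$ and $g_L=e^{-f_S}$. Let $P_j$ be a Markov kernel that is reversible with respect to $g_j\mu$. Draw $x_0\sim g_0\mu$ and $x_j\sim P_j(x_{j-1},\cdot)$, and output $x_L$. The usual estimate of $Z_S$ is $\hat Z=\prod_{j=1}^Lg_j(x_{j-1})/g_{j-1}(x_{j-1})$.

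The functions $g_0,\dots,g_{L-1}$ and the kernels may depend on $S$ in any way. For instance, $g_0$ may be centered at a non-private optimum, and $P_j$ may be Metropolis-adjusted Hamiltonian Monte Carlo tuned on $S$.

\begin{corollary}\label{cor:ais}
The wrapper around any such annealing scheme is $(\zeta,\delta)$-differentially private, and a replay costs one annealing run. If $|D|\le n$ and $\E(\hat Z/Z_S-1)^2\le h$, averaged over $S\sim_pD$ and the run, then the output is within total variation distance $3\gamma$ of $\E_{S\sim_pD}\,\pi_S$.
\end{corollary}
\begin{proof}
Let $B_S$ run the kernels backwards from $x_L$, drawing $x_{j-1}\sim P_j(x_j,\cdot)$. Applying reversibility at each step gives \eqref{eq:weighted} with $\nu=\mu$ and
\[
w_S=g_0(x_0)\prod_{j=1}^L\frac{g_j(x_j)}{g_j(x_{j-1})}=\frac{e^{-f_S(x_L)}}{\hat Z}.
\]
With $q_S=e^{-f_S}/Z_S$, we get $H_S=\E_{\rho_S}\big(1-(\hat Z/Z_S)^{1/2}\big)^2\le\E_{\rho_S}(1-\hat Z/Z_S)^2$. Apply Theorem~\ref{thm:general} and Lemma~\ref{lem:weighted}.
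\end{proof}

\section{Removing the Need for Weights}\label{sec:blackbox}

We now prove Theorem~\ref{thm:main}. We use the black box only to choose the drift of a Gaussian random walk. The wrapper adds the noise itself, so it knows the exact density of the path whatever the black box does. The accuracy analysis uses two standard facts.

\begin{fact}[Stochastic localization; see \cite{EM22}]\label{fact:localization}
Let $X\sim\pi_S$, let $W$ be an independent Brownian motion, and put $Y_t=tX+W_t$. The conditional law of $X$ given $(Y_u)_{u\le t}$ is $\pi_{S,t,Y_t}$. Its mean $\bar x_t$ is a square-integrable martingale, and $Y_t-\int_0^t\bar x_u\,\dd u$ is a Brownian motion in the filtration of $Y$.
\end{fact}

\begin{fact}[Entropy of a drift; see \cite{Lehec13}]\label{fact:drift}
If $W$ is a Brownian motion on $[0,\eta]$ and $b$ is progressively measurable, then the law of $W_\eta+\int_0^\eta b_t\,\dd t$ has relative entropy at most $\frac12\E\int_0^\eta\|b_t\|^2\dd t$ with respect to $N(0,\eta I_d)$.
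\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\tau=\sigma^{-2}$, $L=\lceil6V\tau/h\rceil$, $\eta=\tau/L$ and $t_j=j\eta$.

\textbf{The heuristic.} Start from $y_0=0$. For $j=0,\dots,L-1$, let $\hat x_j$ be the average of $L$ calls to $\cB(S,t_j,y_j)$ with independent seeds, and set
\[
y_{j+1}=y_j+\eta\hat x_j+\sqrt\eta\,G_j,\qquad G_j\sim N(0,I_d).
\]
The output is $x=y_L/\tau$. The auxiliary information $\xi$ consists of $y_1,\dots,y_{L-1}$ and all the seeds.

Let $\nu=N(0,\sigma^2I_d)$. Let $B(x,\cdot)$ draw $y_1,\dots,y_{L-1}$ from the Brownian bridge from $0$ to $\tau x$ on $[0,\tau]$, together with independent seeds. Then $\nu(\dd x)B(x,\dd\xi)$ is the law of a driftless Gaussian walk and independent seeds. Comparing Gaussian transition densities shows that \eqref{eq:weighted} holds with
\[
w_S(x,\xi)=\exp\Big(\sum_{j=0}^{L-1}\Big[\langle\hat x_j,y_{j+1}-y_j\rangle-\frac\eta2\|\hat x_j\|^2\Big]\Big).
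\]
This identity holds for every $\cB$. The weight depends on the seeds only through the answers $\hat x_j$, so the wrapper does not need to see the seeds. A run or a replay makes $L^2$ calls. Parts 1 and 2 now follow from Theorem~\ref{thm:general}.

\textbf{The ideal execution.} Let $q_S$ be the density of $\pi_S*N(0,\sigma^2I_d)$ with respect to $\nu$. Convolution preserves the inequality $\pi_S\le e\pi_{S-i}$, so $q_S\le eq_{S-i}$. In Fact~\ref{fact:localization}, the variable $Y_\tau/\tau$ has law $q_S\nu$. Given $Y_\tau$, the path is a Brownian bridge, whatever the value of $X$. Hence $\rho_S^*$ is the law obtained by taking $y_j=Y_{t_j}$ and drawing the seeds independently of $Y$.

\textbf{Bounding the divergence.} Call $S$ \emph{good} if $\operatorname{tr}\operatorname{Cov}(\pi_S)\le V$ and $\cB$ has error at most $\eps=\sigma\sqrt h/2$ on $S$. Fix a good $S$, and take all expectations under the ideal law. Condition on the seeds and on the path up to time $t_j$. Then $Y_{t_{j+1}}-Y_{t_j}-\eta\hat x_j$ is the increment of a Brownian motion with drift $\bar x_t-\hat x_j$. The chain rule and Fact~\ref{fact:drift} give
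\begin{align*}
\KL(\rho^*_S\|\rho_S)
&\le\frac12\sum_{j=0}^{L-1}\int_{t_j}^{t_{j+1}}\E\|\bar x_t-\hat x_j\|^2\,\dd t\\
&\le\frac\eta2\sum_{j=0}^{L-1}\Big(\E\|\bar x_{t_{j+1}}-\bar x_{t_j}\|^2+\E\|\bar x_{t_j}-\hat x_j\|^2\Big).
\end{align*}
The second line uses the orthogonality of martingale increments. For the same reason, the first terms in the parentheses sum to at most $V$.

For the second terms, condition on $Y_{t_j}$. Couple each call optimally with an exact draw from $\pi_{S,t_j,Y_{t_j}}$, independently across calls. In mean square, $\hat x_j$ differs from the average of the exact draws by at most $\eps^2$. That average differs from $\bar x_{t_j}$ by at most $V/L$ in mean square, by the law of total variance. So $\E\|\bar x_{t_j}-\hat x_j\|^2\le2\eps^2+2V/L$, and
\[
H_S\le\KL(\rho^*_S\|\rho_S)\le\tau\eps^2+\frac{3\tau V}{2L}\le\frac h4+\frac h4.
\]
A subsample is not good with probability at most $h/4$, and $H_S\le2$ always. Thus $\E H_S\le h$, and Lemma~\ref{lem:weighted} gives part 3.
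\end{proof}

\section{Untrusted Optimizers}\label{sec:opt}

Let $\Omega\subseteq\{0,1\}^d$, with $f_S$ as before. Draw $u\in\R^d$ with density $\varphi(u)\propto e^{-\|u\|_1/d}$, and put
\[
x^*(S,u)=\operatorname*{arg\,min}_{x\in\Omega}\ f_S(x)+\langle u,x\rangle.
\]
The minimizer is almost surely unique, and its expected excess loss on $S$ is at most $\E\|u\|_1=d^2$. If the coordinates are the values of a hypothesis on a separator set, this is the perturbed-minimum mechanism of \cite{NRW19}. Let $\cO(S,u,\xi)\in\Omega$ be any procedure, with random seed $\xi$, that is meant to compute $x^*(S,u)$.

\begin{theorem}\label{thm:opt}
There is an algorithm that is $(\zeta,\delta)$-differentially private for every $\cO$ and makes at most $(1+\zeta|D|)/\gamma$ calls in expectation. If $|D|\le n$ and $\Pr[\cO(S,u,\xi)\ne x^*(S,u)]\le h$ over $S\sim_pD$, $u$ and $\xi$, then its output is within total variation distance $3\gamma$ of $x^*(S,u)$.
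\end{theorem}
\begin{proof}
An execution is $(x,u,\xi)$ with $x=\cO(S,u,\xi)$. We use the shift from the privacy proof in \cite{NRW19}, namely the vector $c(x)$ with coordinates $1-2x_j$. Replay chooses a uniform sign, sets $u'=u\pm c(x)$, and draws a fresh seed $\xi'$. It fails if $\cO(S',u',\xi')\ne x$. Otherwise it returns $(x,u',\xi')$ with probability $\min\{1,\varphi(u')/\varphi(u)\}$.

For fixed $x$ and a fixed sign, the flow has density
\[
\tfrac12\min\{\varphi(u),\varphi(u')\}\ \one\{\cO(S,u,\xi)=x=\cO(S',u',\xi')\}
\]
with respect to $\dd u$ and the laws of the seeds. The reverse move uses the opposite sign and has the same density. Translations preserve Lebesgue measure, so \eqref{eq:balance} holds. Privacy and cost follow from Theorem~\ref{thm:general}.

For accuracy, fix $i\in S$ and define $\Psi(u)=u+c(x^*(S,u))$. For distinct $x,y\in\Omega$ we have $\langle c(x),y-x\rangle=\|y-x\|_1\ge1$. Deleting a record changes $f_S(y)-f_S(x)$ by at most $1$. Therefore
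\[
x^*(S-i,\Psi(u))=x^*(S,u).
\]
In particular, $u$ can be recovered from $\Psi(u)$. So, outside a null set, $\Psi$ is an injective piecewise translation. Since $\|c(x)\|_1=d$, we have $\varphi(\Psi(u))\ge\varphi(u)/e$, and the law of $\Psi(u)$ has density at most $e\varphi$.

Let $\beta_S$ be the probability that $\cO$ errs on $S$. By Markov's inequality, with probability at least $1-2e\beta_{S-i}$ over $u$, the oracle is correct at $(S-i,\Psi(u))$ with probability at least $1/2$ over its seed. If this holds and $x=x^*(S,u)$, then replay succeeds with probability at least $\frac12\cdot\frac12\cdot\frac1e>\frac1{87}$. So $i$ is stuck with probability at most $\beta_S+2e\beta_{S-i}$, and \eqref{eq:shift} gives $\st(D)\le7nh$. The total distance is at most $2\gamma+14nk^2h+h\le3\gamma$.
\end{proof}

\section{Lower Bounds for Wrappers}\label{sec:lower}

In this section, a \emph{general wrapper} receives a dataset and oracle access to a randomized algorithm $\mathcal A$ with a finite output space of arbitrary size. It calls $\mathcal A$ only on subsets of its input. On inputs of size $n$ it makes at most $T\ge1$ calls in expectation. It must be $(\zeta,\delta)$-differentially private for every $\mathcal A$.

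Call the wrapper \emph{faithful at rate $q$} if, whenever $\mathcal A$ is $(1,e^{1-qn/4})$-differentially private and $|D|=n$, its output is within total variation distance $1/4$ of $\mathcal A(S)$ with $S\sim_qD$. Corollary~\ref{cor:density} with $\gamma=1/12$ gives a wrapper with $T=O(n)$ that is faithful at rate $p$, provided $pn\ge4\ln(12en)$.

\begin{theorem}\label{thm:lower}
Suppose that a general wrapper is faithful at rate $q$, where $qn\ge100$.
\begin{enumerate}
\item If it can only draw independent outputs of $\mathcal A$, then $\delta\ge q/7$, however large $T$ is.
\item If it can also query output probabilities, and $\delta<\zeta/2$, then
\[
q\le\frac{5\zeta\ln(10T)}{\ln(\zeta/(2\delta))}.
\]
\end{enumerate}
\end{theorem}

The second part uses the familiar combination of a hidden set of records and group privacy; compare the lower bounds for black-box statistics in \cite{LRSS25,SS25}.

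\begin{proof}
Let the output space be $\{0,1,\dots,N\}$, and let $U$ be a uniformly random subset of $\{1,\dots,N\}$ of a fixed size divisible by $2^n$. We let $|U|\to\infty$ and $N/|U|\to\infty$, with all other parameters fixed. Define
\[
g(t)=0\quad\text{for }t<qn/4,\qquad g(t)=\frac1{1+e^{qn/2-t}}\quad\text{for }t\ge qn/4.
\]
Let $\mathcal A(S)$ be uniform on $U$ with probability $g(|S|)$, and $0$ otherwise. Above the threshold, $\ln g$ and $\ln(1-g)$ are $1$-Lipschitz. At the first integer $t\ge qn/4$ we have $g(t)\le e^{1-qn/4}$. So $\mathcal A$ is $(1,e^{1-qn/4})$-differentially private.

Fix $D$ of size $n$. For $S\sim_qD$, a Chernoff bound gives $|S|\ge3qn/4$ except with probability $e^{-qn/32}$. Hence $\mathcal A(S)\in U$ with probability at least $0.95$, and the wrapper outputs an element of $U$ with probability at least $0.7$.

\textbf{Part 1.} Partition $U$ uniformly at random into equal parts $U_S$, one for each $S\subseteq D$. Let $\mathcal A'$ be $\mathcal A$ with $U_S$ in place of $U$ on input $S$. Over the first $20T$ calls to either oracle, the nonzero answers are within total variation distance $o(1)$ of independent uniform elements of $\{1,\dots,N\}$. After these calls, the chance of guessing an element of $U$ that has not been seen is $o(1)$.

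With the oracle $\mathcal A$, the wrapper exceeds $20T$ calls with probability at most $0.05$. So with probability at least $0.65-o(1)$, it stops within $20T$ calls and outputs a nonzero answer that it received. The same therefore holds with $\mathcal A'$. Such an answer lies in some $U_S$ with $|S|\ge qn/4$. By averaging, there is an $i\in D$ for which the output lies in $\bigcup_{S\ni i}U_S$ with probability at least $0.15q$. On the dataset $D-i$, the wrapper never receives an element of this union, and it outputs one with probability $o(1)$. Applying privacy for each fixed $\mathcal A'$ and averaging gives $0.15q\le\delta+o(1)$.

\textbf{Part 2.} Let $I$ be a uniformly random subset of $D$ of size $j=\min\{n,\lceil4\ln(10T)/q\rceil\}$. Let $\mathcal A'(S)=\mathcal A(S)$ if $S$ meets $I$, and $\mathcal A'(S)=0$ otherwise. The two oracles differ only on sets of size at least $qn/4$ that miss $I$. A fixed set of this size misses $I$ with probability at most $1/(10T)$. The run with $\mathcal A$ is independent of $I$, so it queries such a set with probability at most $0.1$. With $\mathcal A'$, the wrapper therefore outputs an element of $U$ with probability at least $0.6$.

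On $D\setminus I$, all answers of $\mathcal A'$ are independent of $U$, and the same event has probability $o(1)$. Group privacy gives, in the limit,
\[
0.6\le\delta\,\frac{e^{j\zeta}-1}{e^\zeta-1}\le\frac{\delta e^{j\zeta}}\zeta.
\]
Since $j\le5\ln(10T)/q$, the claim follows.
\end{proof}

\section{Discussion and Open Questions}\label{sec:discussion}

Our results separate the privacy of the exponential mechanism from the convergence of the sampler that implements it. The price in data is a factor of about $\log n\cdot\log^2(1/\delta)/\zeta$. Theorem~\ref{thm:lower} shows that a general wrapper with polynomially many calls must pay at least about $\log(1/\delta)/(\zeta\log n)$. One factor of $\log(1/\delta)$ in our bound comes from the number of branches and the other from their length. We do not know whether an efficient wrapper can avoid one of them.

The wrapper targets the exponential mechanism on a subsample. For constant $\zeta$ and i.i.d.\ data this costs only logarithmic factors. When $\zeta$ is small, it also inflates the non-private part of the statistical error, which an exact sampler on the full dataset does not.

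The polynomial in Theorem~\ref{thm:main} is large, and the theorem does not improve the gradient complexity of sampling targets that are known to be strongly log-concave. Cheaper replay rules for specific samplers would be useful. Finally, our accuracy guarantees require the heuristic to fail on at most an inverse-polynomial fraction of subsamples. It is open whether a constant fraction of adversarial failures can be tolerated efficiently at a comparable subsampling rate.

\end{document}
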